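\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,times}

\DeclareMathOperator{\cv}{conv}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dbn}{\mathsf{DBN}}
\newcommand{\rbm}{\mathsf{RBM}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pe}{\varphi^{\mathrm{exp}}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Exact Approximation Rates for Deep Belief Networks with Truncated Exponential Visible Units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine the exact $L^q$-approximation rate, $1<q<\infty$, of the deep belief networks of Sieber and Gehringer with truncated exponential parental density and hidden layers of sizes $m$ and $m+1$. No smooth density on $\R^d$ is approximated faster than $m^{(d-1)/2}2^{-m}$. A density which dominates its derivatives attains this rate if and only if it lies in $L^{q/(q+1)}$, while the rate for the normal density is $m^{d-1/2}2^{-m}$. For $d\leq2$ we also find the exact rates in the supremum norm. The proofs combine the theory of irregularities of distribution with a packing theorem for restricted Boltzmann machines.
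\end{abstract}

\section{Introduction}

A deep belief network (DBN, \cite{HOT06}) draws a binary vector from a restricted Boltzmann machine (RBM) and then draws its visible units given that vector. In the model of Sieber and Gehringer \cite{SG23}, the conditional law of the visible units is a shifted and rescaled copy of a fixed \emph{parental density}. For hidden layers of sizes $m$ and $m+1$, they state an $L^q$-error bound of order $m^{-(1-1/\min(q,2))}$, which they describe as sharp. They stress that this rate does not depend on the parental density, and they infer from the constant in their bound that a truncated exponential parent approximates better than a Gaussian one. We ask how small the error of these networks really is.

\paragraph{Contributions.} We work with the network class of \cite{SG23} and prove the following.
\begin{itemize}
\item For the truncated exponential parent and $1<q<\infty$, \emph{every} $C^d$ target density has error at least of order $m^{(d-1)/2}2^{-m}$.
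\item Among targets which dominate their derivatives, we characterize those for which this order is attained. For the normal target, the error is larger by exactly a factor of order $m^{d/2}$. Both results have sharp counterparts in the supremum norm if $d\leq2$.
\item For any parent, the networks reproduce every mixture with $c2^m$ components up to a negligible error. This is optimal up to the constant $c$. The construction in \cite{SG23} reaches $m$ components.
\item The rate depends strongly on the parent. In $L^2$, the best bound valid for all parents is $2^{-m/2}$, up to a factor $m$. For the logistic target, the Gaussian parent beats every exponential rate, and hence every truncated exponential parent.
\end{itemize}

\paragraph{Related works.} For binary visible units, the expressive power of RBMs and DBNs is studied in \cite{LB08,MA11,MRA11} and recently in \cite{Smi26}. Real-valued units are treated in \cite{KFGI13,SG23}. Both papers spend one unit of the first hidden layer on each mixture component, and the rate in \cite{SG23} comes from the convex approximation bound of \cite{DDGS97}. For finite mixtures, \cite{NNWG25} gives upper bounds for general kernels and Sobolev targets, and \cite{KRV10,MWY24} treat Gaussian kernels. We are not aware of an earlier exact rate for the networks of \cite{SG23}.

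The closest results lie in discrepancy theory. Roth \cite{Rot54} and Schmidt \cite{Sch77} proved that $N$ points in the unit cube have $L^q$-discrepancy at least of order $N^{-1}(\log N)^{(d-1)/2}$, and Chen \cite{Che80} showed that this order is attained. The planar supremum norm is treated in \cite{Sch72,Hal81}. Weighted points, and the link with approximation by translates of a kernel, appear in \cite{Che85,Tem03}. We use Chen's point sets and the test functions of Roth and Hal\'asz. The additional work comes from four features of our problem: the scale of the kernel is optimized, the target is an individual density on all of $\R^d$, the weights must be positive, and they must be produced by an RBM with only $O(m^2)$ parameters.

\section{Deep Belief Networks}

Let $\rbm(m,n)$ be the set of laws on $\{0,1\}^m$ of the form
\[
\pi(h)\propto\sum_{h'\in\{0,1\}^n}\exp\big(\langle h,Wh'\rangle+\langle h,w\rangle+\langle h',w'\rangle\big),
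\]
with real weights $W$ and real biases $w,w'$. We need one known fact about it.

\begin{proposition}[{\cite[Theorem 2]{LB08}}]\label{prop:lb}
A law on $\{0,1\}^\ell$ supported on at most $n$ points lies in the closure of $\rbm(\ell,n+1)$.
\end{proposition}

Write $\cD(\R^d)$ for the set of probability densities. For $\varphi\in\cD(\R^d)$ and $\sigma>0$, put $\varphi_\sigma=\sigma^{-d}\varphi(\cdot/\sigma)$ and let $\cV_\varphi^\sigma$ be the set of translates of $\varphi_\sigma$. The convex combinations of at most $N$ such translates form the set $\cv_N(\cV_\varphi^\sigma)$. As in \cite{SG23}, the class $\dbn_\varphi(d,m,n)$ consists of the densities
\begin{equation}\label{eq:dbn}
p(x)=\sum_{h\in\{0,1\}^m}\pi(h)\,\varphi_\sigma\big(x-\mu(h)\big),
\end{equation}
where $\pi\in\rbm(m,n)$, $\sigma>0$ and $\mu:\{0,1\}^m\to\R^d$ are arbitrary.

Our upper bounds use the freedom to choose the $2^m$ locations $\mu(h)$ separately. Our lower bounds use only that $p\in\cv_{2^m}(\cV_\varphi^\sigma)$. They therefore also hold if $\mu$ is required to be affine, and if any number of layers of any size are placed above the first hidden layer.

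\begin{example}
The two parents compared in \cite{SG23} are the standard normal density $\gamma$ and the truncated exponential density
\[
\pe(x)=\prod_{i=1}^d\frac{\lambda_ie^{-\lambda_ix_i}}{1-e^{-\lambda_ib_i}}\mathbf{1}_{[0,b_i]}(x_i).
\]
The parameters $\lambda_i,b_i>0$ are arbitrary and stay fixed throughout.
\end{example}

\section{Main Results}

The quantity of interest is
\[
\cE_q(f,\varphi,m)=\inf_{p\in\dbn_\varphi(d,m,m+1)}\|f-p\|_{L^q},
\]
where $L^\infty$ carries the essential supremum. We call $(d,q)$ \emph{admissible} if $1<q<\infty$, or if $q=\infty$ and $d\leq2$. Set
\[
(\kappa,\theta)=\begin{cases}\big(\frac{d-1}{2},\frac{q}{q+1}\big),&q<\infty,\\[2pt] (d-1,1),&q=\infty.\end{cases}
\]
A density $f\in C^{2d}(\R^d)$ is \emph{tame} if there is a $\Lambda$ with $|\partial^\alpha f|\leq\Lambda f$ for all $|\alpha|\leq2d$. Products of logistic densities and multivariate Student densities are tame. So are their convolutions with any compactly supported law.

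Constants implied by $\lesssim$ and $\asymp$ may depend on $d$, $q$, the parent and, unless stated otherwise, the target. They never depend on $m$, $N$ or $\sigma$.

\begin{theorem}\label{thm:main}
Let $(d,q)$ be admissible.
\begin{enumerate}
\item Every $f\in\cD(\R^d)\cap C^d(\R^d)$ satisfies $\cE_q(f,\pe,m)\gtrsim m^\kappa2^{-m}$.
\item If $f$ is tame, then
\[
\cE_q(f,\pe,m)\asymp m^\kappa2^{-m}\quad\Longleftrightarrow\quad\int_{\R^d}f(x)^\theta\,dx<\infty.
\]
\end{enumerate}
\end{theorem}

For instance, the Student density with $\nu$ degrees of freedom attains the optimal rate if and only if $\nu>d/q$. Very light tails also have a cost, because they force the scale $\sigma$ to shrink.

\begin{theorem}\label{thm:normal}
If $(d,q)$ is admissible, then $\cE_q(\gamma,\pe,m)\asymp m^{\kappa+d/2}\,2^{-m}$.
\end{theorem}

\begin{remark}
The bound in \cite[Theorem 3.1]{SG23} is stated with a constant independent of $f$, and it cannot hold in that form. The class \eqref{eq:dbn} is invariant under dilations, so replacing $f$ by $t^df(t\,\cdot)$ multiplies $\cE_q$ by $t^{d(1-1/q)}$. By Theorem~\ref{thm:main}, $\cE_q$ can be positive. The argument in \cite{SG23} does prove the bound for $f$ in the closed convex hull of $\cV_\varphi^\sigma$, with $\|\varphi_\sigma\|_{L^q}$ in place of $\|\varphi\|_{L^q}$.
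\end{remark}

To obtain the exact power of $m$, we can afford to lose only a constant factor in the number of components when passing from mixtures to networks. The next result achieves this for every parent.

\begin{theorem}\label{thm:mixture}
For each $A\in\N$ there is a $c_A>0$ with the following property. Let $q\in[1,\infty]$, $\varphi\in\cD(\R^d)\cap L^q(\R^d)$, $\sigma>0$ and $N\leq c_A2^m$. Then every $f\in\cv_N(\cV_\varphi^\sigma)$ satisfies
\[
\cE_q(f,\varphi,m)\leq2^{-Am}\|\varphi_\sigma\|_{L^q}.
\]
\end{theorem}

Finally, we place the truncated exponential density among other parents.

\begin{proposition}\label{prop:parents}
\begin{enumerate}
\item Let $1<q<\infty$ and $\varphi\in\cD(\R^d)\cap L^q(\R^d)$. If $f$ lies in the closed convex hull of $\cV_\varphi^\sigma$, then
\[
\cE_q(f,\varphi,m)\leq C_q\|\varphi_\sigma\|_{L^q}\,2^{-m(1-1/\min(q,2))}.
\]
\item There is a $\varphi\in\cD(\R^d)\cap L^2(\R^d)$ such that $\cE_2(f,\varphi,m)\gtrsim m^{-1}2^{-m/2}$ for every density $f$ in the Sobolev space $H^1(\R^d)$.
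\item Let $f$ be a Schwartz density with $|\partial^\alpha f|\leq\Lambda_\alpha f$ for every $\alpha$. Then $\cE_q(f,\gamma,m)=O(2^{-Am})$ for all $A\in\N$ and $q\in[1,\infty]$.
\end{enumerate}
\end{proposition}

A product of logistic densities is covered both by Theorem~\ref{thm:main} and by the last item. For this target the ranking of parents suggested in \cite[Remark 3.2]{SG23} is reversed, whatever the values of $\lambda$ and $b$.

\section{Proofs}

We first prove Theorem~\ref{thm:mixture}. The following two subsections give upper and lower bounds for mixtures at a prescribed scale, from which we then derive Theorems~\ref{thm:main} and \ref{thm:normal}.

\subsection{Mixtures with Exponentially Many Components}

Identify $\{0,1\}^k$ with the integers $n=\sum_{j<k}n_j2^j$, and set
\[
w_n=4^{\,t(n)}\in[1,4),\qquad t(n)=\sum_{j<k}n_j2^{-j-1}.
\]
Here $t(n)$ is the van der Corput sequence. Let $\rho_k$ be the law proportional to $(w_n)$. It is a product law, so it is generated by biases alone. Its atoms can be packed almost perfectly into any collection of bins which are not too small.

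\begin{lemma}\label{lem:pack}
Let $\alpha_1,\dots,\alpha_B>0$ have sum $S$, and suppose that $\min_i\alpha_i\geq2^{12-k}S$. Then there is a map $\tau:\{0,1\}^k\to\{1,\dots,B\}$ with
\[
(1-5k2^{-k})\,S\,\rho_k\big(\tau^{-1}(i)\big)\leq\alpha_i\qquad\text{for all }i.
\]
\end{lemma}
\begin{proof}
Let $W=\sum_nw_n\geq2^k$, and give bin $i$ the capacity $a_i=\alpha_i(W+5k)/S\geq2^{12}$. Since $W/(W+5k)\geq1-5k2^{-k}$, it suffices to place all items $w_n$ without exceeding any capacity. We treat the bins in the order $i=B,B-1,\dots,1$.

Suppose first that $i>k$. As long as the free capacity of bin $i$ exceeds $7$, insert the unused item of largest index. We call these insertions \emph{coarse}. They leave a free capacity $s\in(3,7]$. Define $r$ by $64i\leq2^r<128i$, and let $\delta=6\cdot2^{-r}$. We finish the bin with two unused items from the block $\mathcal B_r=\{n:2^r\leq n<2^{r+1}\}$ whose sum lies in $[s-2\delta,s)$. The free capacity is then at most $2\delta\leq1/i$.

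We check that these steps are possible. While bin $i$ is being treated, the unused items have total weight at least
\[
\sum_{j<i}a_j-5k\geq(i-1)(2^{12}-5)\geq1024\,i.
\]
Hence some item of index at least $256i>2^{r+1}$ is unused. Coarse insertions are therefore available, and none so far has touched $\mathcal B_r$. At most $2^{r-6}$ bins have this value of $r$, so at most $2^{r-5}-2$ items of $\mathcal B_r$ have been used.

On $\mathcal B_r$, the numbers $t(n)$ run through the odd multiples of $2^{-r-1}$ in $(0,1)$. As $4\log4<6$, every subinterval of $[1,4]$ of length $\delta$ contains a weight from $\mathcal B_r$. Consider the pairs of intervals
\[
\big[\tfrac s2-(j+1)\delta,\tfrac s2-j\delta\big),\quad\big[\tfrac s2+(j-1)\delta,\tfrac s2+j\delta\big),\qquad1\leq j\leq\lfloor2^r/12\rfloor-1.
\]
All these intervals are disjoint and lie in $[1,4]$. There are more than $2^{r-5}-2$ pairs, so one pair contains no used weight from $\mathcal B_r$. It supplies the two items.

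Into each bin $i\leq k$, insert unused items until its free capacity is below $4$ or no item is left. If an item were left at the end, the total free capacity would be at most $4k+\sum_{k<i\leq B}1/i\leq5k$, because $B\leq2^k$. But the total free capacity equals $5k$ plus the unused weight. Hence all items are placed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
Put $T=A+1$, $a=16T$ and $c_A=2^{-12-a}/(8T)$. We may assume that $m$ is large in terms of $A$, since decreasing $c_A$ makes the other cases void. Let $\ell=\lfloor\log_2m\rfloor$ and $k=m-\ell$.

Consider a nonnegative vector in $\R^N$ with sum $S>0$. Set aside its entries of size at most $4^{-m}S$, whose sum is at most $2^{-m}S$. Sort the others into at most $\lceil2m/a\rceil$ classes, within each of which all ratios are at most $2^a$. Cut each class into as few groups of at most $2^{k-12-a}$ entries as possible. The number of groups is at most
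\[
\frac{N}{2^{k-12-a}}+\frac{2m}{a}+1\leq\frac{m}{4T}+1\leq\frac m{2T}.
\]
Each group satisfies the hypothesis of Lemma~\ref{lem:pack}. Subtract from it the multiple of the image law $\tau_*\rho_k$ provided by the lemma. What remains of the whole vector is nonnegative, with sum at most $(2^{-m}+5k2^{-k})S\leq6m^22^{-m}S$.

Apply this procedure to the weight vector $\alpha$ of $f$, then to the remainder, and so on, $T$ times in all. After normalizing, we obtain $n\leq m/2<2^\ell$ maps $\tau_j:\{0,1\}^k\to\{1,\dots,N\}$ and a probability vector $(s_j)$ such that
\[
\Big\|\alpha-\sum_{j=1}^ns_j(\tau_j)_*\rho_k\Big\|_{\ell^1}\leq2\big(6m^22^{-m}\big)^T<2^{-Am}.
\]
Regard $s$ as a law on $\{0,1\}^\ell$. By Proposition~\ref{prop:lb}, the law $s\otimes\rho_k$ lies in the closure of $\rbm(m,m+1)$: the last $k$ units only need biases, and surplus top units get zero weights. For $h=(j,h')$, let $\mu(h)$ be the location of component $\tau_j(h')$ of $f$. Send all other states to the first component. Every component has norm $\|\varphi_\sigma\|_{L^q}$, so the triangle inequality gives the claim.
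\end{proof}

\subsection{Discretization of Convolutions}

Until the end of Section~\ref{sec:main}, we let $\varphi=\pe$ and assume that $(d,q)$ is admissible. For $S\subset[d]=\{1,\dots,d\}$, write $\partial_S=\prod_{i\in S}\partial_i$. The following result is due to Chen for $q<\infty$ and to Halton for $q=\infty$. It is trivial for $d=1$.

\begin{proposition}[\cite{Che80,Hal60}]\label{prop:chen}
For each $n\in\N$ there are points $x_1,\dots,x_n\in[-1,1]^d$ such that
\[
\Delta(x)=\frac{2^d}{n}\#\{j:x_j\leq x\text{ coordinatewise}\}-\prod_{i=1}^d\big(x^{(i)}+1\big),
\]
where $x^{(i)}$ is the $i$th coordinate of $x$, satisfies $\|\Delta\|_{L^q([-1,1]^d)}\lesssim n^{-1}(\log2n)^\kappa$.
\end{proposition}

\begin{lemma}\label{lem:disc}
Let $g\in\cD(\R^d)\cap C^d(\R^d)$. For $z\in\Z^d$ put $g_z=\max_S\sup_{z+[-1,1]^d}|\partial_Sg|$, and suppose that $\Gamma=\sum_zg_z^\theta<\infty$. Then for all $\sigma\leq1$ and $N\geq2$ there is a $p\in\cv_N(\cV_\varphi^\sigma)$ with
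\[
\|g\star\varphi_\sigma-p\|_{L^q}\lesssim\Gamma^{1/\theta}\sigma^{-d}\,\frac{(\log N)^\kappa}{N}.
\]
The implied constant does not depend on $g$.
\end{lemma}
\begin{proof}
First let $u\geq0$ be a $C^d$ function with compact support in $(-1,1)^d$ and $|\partial_Su|\leq U$ for all $S$. With the points of Proposition~\ref{prop:chen}, set $\nu=2^dn^{-1}\sum_ju(x_j)\delta_{x_j}$. In the sense of distributions,
\[
\nu-u=u\,\partial_{[d]}\Delta=\sum_{S\subset[d]}(-1)^{d-|S|}\,\partial_S\big(\Delta\,\partial_{[d]\setminus S}u\big).
\]
Each factor of $\varphi$ has bounded variation, so $\partial_S\varphi_\sigma$ is a signed measure of total variation $O(\sigma^{-|S|})$. Young's inequality gives
\begin{equation}\label{eq:local_upper}
\|(\nu-u)\star\varphi_\sigma\|_{L^q}\lesssim U\sigma^{-d}n^{-1}(\log2n)^\kappa.
\end{equation}
The masses of $\nu$ and $u$ differ by $|\int\Delta\,\partial_{[d]}u|\lesssim Un^{-1}(\log2n)^\kappa$. Since $\|\varphi_\sigma\|_{L^q}\lesssim\sigma^{-d}$, we may rescale $\nu$ to have mass exactly $\int u$ and keep \eqref{eq:local_upper}. (If $\nu=0$, use a single atom at the origin.)

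Now choose a smooth $\chi\geq0$ with compact support in $(-1,1)^d$ and $\sum_z\chi(\cdot-z)=1$. Put
\[
u_z=g\,\chi(\cdot-z),\qquad M=\lfloor N/2\rfloor,\qquad n_z=\lfloor Mg_z^\theta/\Gamma\rfloor.
\]
This allocation of points is familiar from quantization theory \cite{GL00}. If $n_z\geq1$, let $\nu_z$ be the measure with $n_z$ atoms constructed above for $u_z$. If $n_z=0$, let $\nu_z=0$, and note that $\|u_z\|_{L^q}\lesssim g_z\leq\Gamma g_z^{1-\theta}/M$. In both cases,
\[
\|(\nu_z-u_z)\star\varphi_\sigma\|_{L^q}\lesssim\Gamma g_z^{1-\theta}\sigma^{-d}N^{-1}(\log N)^\kappa.
\]
The supports of these functions have bounded overlap, and the $\ell^q$-norm of $(g_z^{1-\theta})$ is $\Gamma^{1/q}$. As $1+1/q=1/\theta$, the function $\sum_z\nu_z\star\varphi_\sigma$ has the required accuracy. It has at most $M$ components.

Its mass falls short of $1$ by
\[
\sum_{n_z=0}\int u_z\lesssim\sum_{n_z=0}g_z\leq\Gamma(\Gamma/M)^{1/q}.
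\]
We spread this deficit evenly over $M$ further components with disjoint supports. Their sum has $L^q$-norm $O(\Gamma^{1/\theta}\sigma^{-d}/M)$, which completes the proof.
\end{proof}

To apply the lemma we must invert the convolution. Put
\[
L_\sigma=\prod_{i=1}^d\Big(1+\frac{\sigma}{\lambda_i}\partial_i\Big),\qquad K_\sigma(x)=\prod_{i=1}^d\frac{\lambda_i}{\sigma}e^{-\lambda_ix_i/\sigma}\mathbf{1}_{[0,\infty)}(x_i).
\]
Let $G_\sigma$ be the law of $(\sigma b_iY_i)_{i\leq d}$, where the $Y_i$ are independent and $\mathbb P(Y_i=j)=(1-e^{-\lambda_ib_i})e^{-j\lambda_ib_i}$ for $j=0,1,\dots$. Direct computation gives $G_\sigma\star\varphi_\sigma=K_\sigma$ and $L_\sigma K_\sigma=\delta_0$. Thus, if all $\partial_Sf$ are integrable,
\begin{equation}\label{eq:deconv}
f=K_\sigma\star L_\sigma f=(G_\sigma\star L_\sigma f)\star\varphi_\sigma.
\end{equation}

\subsection{Irregularities of Distribution}

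The components of a mixture $p\in\cv_N(\cV_\varphi^\sigma)$ are supported on boxes. We call the at most $2^dN$ vertices of these boxes the \emph{vertices of $p$}. Set
\[
\omega(t)=\frac{(\log(2+t))^\kappa}{2+t},\qquad t\geq0.
\]
Note that $\omega(t')\lesssim\omega(t)$ for $t'\geq t$, and that $\omega(2t)\asymp\omega(t)$.

\begin{lemma}\label{lem:roth}
Let $f\in C^d(\R^d)$, and let $Q$ be a cube of side $s\leq\sigma$ on which $0<a\leq|L_\sigma f|\leq2a$. If $p\in\cv_N(\cV_\varphi^\sigma)$ has at most $t$ vertices in the interior of $Q$, then
\[
\|f-p\|_{L^q(Q)}\gtrsim a\,(s/\sigma)^d\,s^{d/q}\,\omega(t).
\]
The implied constant depends only on $d$, $q$ and $\lambda$.
\end{lemma}
\begin{proof}
Write $Q=x_0+[0,s]^d$. On $[0,1]^d$ define
\[
F(y)=e^{s\langle\lambda,y\rangle/\sigma}f(x_0+sy),\qquad P(y)=e^{s\langle\lambda,y\rangle/\sigma}p(x_0+sy).
\]
The exponential factor is bounded above and below. With $a'=a(s/\sigma)^d$, it therefore suffices to show that $\|F-P\|_{L^q([0,1]^d)}\gtrsim a'\omega(t)$. The factor is chosen so that $P$ is a linear combination of indicators of boxes, while
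\[
\partial_{[d]}F(y)=(s/\sigma)^d\lambda_1\cdots\lambda_d\,e^{s\langle\lambda,y\rangle/\sigma}(L_\sigma f)(x_0+sy).
\]
Changing the signs of both $F$ and $P$ if necessary, we have $\partial_{[d]}F\asymp a'$.

For a dyadic interval $I$, let $h_I$ be $-1$ on its left half, $1$ on its right half, and $0$ elsewhere. For a dyadic box $R=\prod I_i\subset[0,1]^d$, let $h_R=\bigotimes h_{I_i}$. Call $R$ \emph{empty} if its interior contains no rescaled vertex of $p$. The integral of $h_I$ over an interval vanishes unless that interval has an endpoint in the interior of $I$. Hence $\langle P,h_R\rangle=0$ for empty $R$, and integration by parts gives
\begin{equation}\label{eq:haar}
\langle F-P,h_R\rangle=\int_R\partial_{[d]}F(y)\prod_{i=1}^d\operatorname{dist}(y_i,I_i^c)\,dy\asymp a'|R|^2.
\end{equation}

Let $n\geq1$ be minimal with $2^n\geq2t$. For each $r\in\{0,1,\dots\}^d$ with $r_1+\dots+r_d=n$, there are $2^n$ dyadic boxes with sides $2^{-r_1},\dots,2^{-r_d}$, and at least half of them are empty. Let $\psi_r$ be the sum of $h_R$ over these empty boxes. By \eqref{eq:haar},
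\begin{equation}\label{eq:psi}
\langle F-P,\psi_r\rangle\gtrsim a'2^{-n}.
\end{equation}
The number of indices $r$ is of order $n^{d-1}$. The multiparameter Littlewood--Paley inequality states that $\|\sum c_Rh_R\|_{L^v}\leq C_{d,v}\|(\sum c_R^2\mathbf 1_R)^{1/2}\|_{L^v}$ for $1<v<\infty$, see \cite{Bil11}. It yields $\|\sum_r\psi_r\|_{L^{q'}}\lesssim n^{(d-1)/2}$ for the conjugate exponent $q'$ (if $q'=1$, take $v=2$). By H\"older's inequality, $\|F-P\|_{L^q}\gtrsim a'n^{(d-1)/2}2^{-n}$. This is the claim, except when $(d,q)=(2,\infty)$.

In that case we use Hal\'asz's product
\[
\Psi=\prod_{i=0}^n\big(1+\eta\psi_{(i,n-i)}\big)-1,\qquad0<\eta\leq\tfrac12.
\]
Consider a product of at least two distinct functions $\psi_{(i',n-i')}$, with smallest index $i$ and largest index $i+j$. It is a signed sum of distinct Haar functions on boxes with sides $2^{-i-j}$ and $2^{-n+i}$. In particular it has mean zero. Since $\Psi+1\geq0$, we get $\|\Psi\|_{L^1}\leq2$. The boxes in this sum lie inside empty boxes, so they are empty. By \eqref{eq:haar}, the pairing of the product with $F-P$ is $O(a'2^{-n-j})$. Together with \eqref{eq:psi}, this gives
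\[
\langle F-P,\Psi\rangle\geq a'(n+1)2^{-n}\Big(c\eta-C\eta^2\sum_{j\geq1}(1+\eta)^{j-1}2^{-j}\Big).
\]
A small fixed $\eta$ yields $\|F-P\|_{L^\infty}\gtrsim a'n2^{-n}$.
\end{proof}

\begin{proposition}\label{prop:lower}
For each $f\in\cD(\R^d)\cap C^d(\R^d)$ there is a $\sigma_*>0$ such that every $p\in\cv_N(\cV_\varphi^\sigma)$ satisfies
\[
\|f-p\|_{L^q}\gtrsim\begin{cases}\omega(N\sigma^d),&\sigma\leq\sigma_*,\\1,&\sigma>\sigma_*.\end{cases}
\]
\end{proposition}
\begin{proof}
The density $f$ is bounded away from zero on some cube, and $p\leq\sigma^{-d}\|\varphi\|_{L^\infty}$. This gives the second bound for a suitable $\sigma_*$.

There is no $\sigma\in[0,\sigma_*]$ for which $L_\sigma f$ vanishes identically, since the Fourier symbol of $L_\sigma$ has no real zero and $f\in L^1\setminus\{0\}$. By continuity and compactness, there are finitely many pairs $(Q,a)$ of a cube and a positive number such that, for each $\sigma\in[0,\sigma_*]$, one of them satisfies $a\leq|L_\sigma f|\leq2a$ on $Q$.

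Given $\sigma\in(0,\sigma_*]$, take such a pair and let $l$ be the side of $Q$. Divide $Q$ into $J^d$ equal cubes, where $J=\lceil l/\sigma\rceil$. Their side $s$ satisfies $\sigma\lesssim s\leq\sigma$. At least half of them contain at most $2^{d+1}NJ^{-d}\lesssim N\sigma^d$ vertices of $p$ in their interior. Apply Lemma~\ref{lem:roth} to each of these and take the $\ell^q$-norm of the resulting bounds.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and \ref{thm:normal}}\label{sec:main}

The preceding results reduce both theorems to finding the right scale:
\begin{enumerate}
\item By Theorem~\ref{thm:mixture}, networks may be replaced by mixtures with $N\asymp2^m$ components.
\item By Lemma~\ref{lem:disc} and Proposition~\ref{prop:lower}, discretization at scale $\sigma$ costs about $\sigma^{-d}m^\kappa2^{-m}$.
\item The scale is limited by the need for a nonnegative mixing density in \eqref{eq:deconv}. A fixed $\sigma$ works for tame targets, whereas the normal target requires $\sigma\lesssim m^{-1/2}$.
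\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion follows from Proposition~\ref{prop:lower} with $N=2^m$, since $\omega(2^m\sigma^d)\gtrsim\omega(2^m\sigma_*^d)\asymp m^\kappa2^{-m}$ for $\sigma\leq\sigma_*$.

Let $f$ be tame. Then
\begin{equation}\label{eq:slow}
f(x-y)\leq e^{\Lambda|y|_1}f(x)\qquad\text{for all }x,y.
\end{equation}
In particular $f$ is bounded, and $\int f^\theta$ is finite if and only if $\sum_{z\in\Z^d}f(z)^\theta$ is.

\emph{Sufficiency.} Fix $\sigma\leq1$ so small that $L_\sigma f\geq f/2$ and $\Lambda\sigma<\min_i\lambda_i$. Then $g=G_\sigma\star L_\sigma f$ is a $C^d$ density, and $f=g\star\varphi_\sigma$ by \eqref{eq:deconv}. Moreover $\int e^{\Lambda|y|_1}G_\sigma(dy)<\infty$, so \eqref{eq:slow} gives $|\partial_Sg|\lesssim G_\sigma\star f\lesssim f$. If $\int f^\theta<\infty$, then Lemma~\ref{lem:disc} applies with $N=\lfloor c_12^m\rfloor$ for large $m$. Theorem~\ref{thm:mixture} with $A=1$ gives the upper bound.

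\emph{Necessity.} For $q=\infty$ we have $\theta=1$ and there is nothing to prove. Let $q<\infty$, and let $p_m$ be networks with scales $\sigma_m$ and $\|f-p_m\|_{L^q}\lesssim m^\kappa2^{-m}$. By Proposition~\ref{prop:lower}, $\sigma_m\leq\sigma_*$ for large $m$. The scales are also bounded away from zero, because $\omega(2^m\sigma_m^d)/\omega(2^m)\to\infty$ along any subsequence with $\sigma_m\to0$. Pass to a subsequence with $\sigma_m\to\sigma>0$, and put $u=|L_\sigma f|$.

We first show that $\int u^\theta<\infty$. Take finitely many closed cubes $Q_j$, with disjoint interiors and sides at most $\sigma/2$, such that $a_j<u<2a_j$ on $Q_j$. Let $t_j$ count the vertices of $p_m$ in the interior of $Q_j$, so that $\sum_jt_j\leq2^{d+m}$. For large $m$, Lemma~\ref{lem:roth} with $t=t_j+2^{m/2}$ gives
\[
a_j|Q_j|^{1/\theta}\lesssim m^{-\kappa}(t_j+2^{m/2})\,\|f-p_m\|_{L^q(Q_j)}.
\]
Since $\theta+\theta/q=1$, H\"older's inequality yields
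\[
\sum_ja_j^\theta|Q_j|\lesssim\Big(m^{-\kappa}\|f-p_m\|_{L^q}\sum_j(t_j+2^{m/2})\Big)^\theta.
\]
Letting $m\to\infty$, we obtain a bound independent of the family of cubes. Every compact subset of $\{u>0\}$ is covered by such a family, so $\int u^\theta<\infty$.

It remains to pass from $u$ to $f$. Let $U_z$ be the maximum of $u$ on $z+[0,1]^d$, and let $I_z$ be the integral of $u^\theta$ over this cube. There $u$ has Lipschitz constant $O(f(z))$. Given $\eta>0$, if $U_z\geq\eta f(z)$, then $u\geq U_z/2$ on a part of the cube whose volume is bounded below in terms of $\eta$. Hence in all cases $U_z^\theta\leq\eta^\theta f(z)^\theta+C_\eta I_z$. By \eqref{eq:deconv}, $f\leq K_\sigma\star u$. As $\theta\leq1$, it follows that
\[
f(z)^\theta\leq C\sum_{y\in\Z^d}e^{-c|z-y|}\big(\eta^\theta f(y)^\theta+C_\eta I_y\big),
\]
with $c,C>0$ independent of $\eta$. For small $\eta$, convolution with $C\eta^\theta e^{-c|\cdot|}$ has norm at most $1/2$ on both $\ell^1$ and $\ell^\infty$. The sequence $(f(z)^\theta)$ is bounded and $(I_z)$ is summable. Iterating the inequality therefore shows that $(f(z)^\theta)$ is summable.
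\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
By Theorem~\ref{thm:main} the error is positive for each $m$, so we may assume that $m$ is large.

\emph{Upper bound.} We have $L_\sigma\gamma(x)=\gamma(x)\prod_i(1-\sigma x_i/\lambda_i)$. Choose a smooth $\chi:\R^d\to[0,1]$ which equals $1$ near the origin and has compact support in $\prod_i(-\lambda_i,\lambda_i)$. Then $u=\chi(\sigma\,\cdot)L_\sigma\gamma$ is nonnegative. Uniformly in $\sigma\leq1$,
\[
\|u-L_\sigma\gamma\|_{L^1}+\|u-L_\sigma\gamma\|_{L^\infty}\lesssim e^{-c/\sigma^2},\qquad|\partial_Su(x)|\lesssim e^{-|x|_1}.
\]
For small $\sigma$, the density $g=(G_\sigma\star u)/\int u$ also satisfies $|\partial_Sg(x)|\lesssim e^{-|x|_1}$, and \eqref{eq:deconv} gives $\|\gamma-g\star\varphi_\sigma\|_{L^q}\lesssim e^{-c/\sigma^2}$. By Lemma~\ref{lem:disc} and Theorem~\ref{thm:mixture},
\[
\cE_q(\gamma,\varphi,m)\lesssim e^{-c/\sigma^2}+\sigma^{-d}m^\kappa2^{-m}.
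\]
Now take $\sigma^2=c/m$.

\emph{Lower bound.} Let $p\in\cv_{2^m}(\cV_\varphi^\sigma)$. By Proposition~\ref{prop:lower} we may assume that $\sigma\leq\sigma_*$. We claim that
\begin{equation}\label{eq:bias}
\|\gamma-p\|_{L^q}\geq e^{-C/\sigma^2}.
\end{equation}
Put $\zeta=\lambda_1+2\pi\mathrm i/b_1$ and $\psi(x)=e^{\zeta x_1/\sigma}$. The integral of $\psi$ against any translate of $\varphi_\sigma$ is zero, whereas
\[
\Big|\int\psi\gamma\Big|=\big|e^{\zeta^2/(2\sigma^2)}\big|\geq e^{-|\zeta|^2/(2\sigma^2)}.
\]
Let $Q=[-a/\sigma,a/\sigma]^d$, where $a\geq2\sigma_*^2\max_ib_i$ is a large constant. A component of $p$ which is not supported in $Q$ vanishes on $Q/2$. Since the weights are nonnegative, $|\int_Q\psi p|\leq e^{\lambda_1a/\sigma^2}\int_{Q\setminus(Q/2)}p$. Consequently,
\[
\Big|\int\psi\gamma\Big|\leq\int_{Q^c}|\psi|\gamma+e^{\lambda_1a/\sigma^2}\int_{(Q/2)^c}\gamma+2e^{\lambda_1a/\sigma^2}\|\gamma-p\|_{L^1(Q)}.
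\]
By the Cauchy--Schwarz inequality and the normal tail bound, the first two terms on the right add up to at most
\[
\sqrt{2d}\,e^{(\lambda_1^2-a^2/4)/\sigma^2}+2d\,e^{(\lambda_1a-a^2/8)/\sigma^2}.
\]
If $a$ is large enough, this is at most $\frac12e^{-|\zeta|^2/(2\sigma^2)}$ for all $\sigma\leq\sigma_*$. The third term must then account for the other half, and H\"older's inequality on $Q$ gives \eqref{eq:bias}.

If $\sigma^2\geq2C/m$, then \eqref{eq:bias} bounds the error below by $e^{-m/2}$, which is more than required. Otherwise Proposition~\ref{prop:lower} gives
\[
\|\gamma-p\|_{L^q}\gtrsim\omega\big(2^m(2C/m)^{d/2}\big)\asymp m^{\kappa+d/2}2^{-m}.\qedhere
\]
\end{proof}

\subsection{Other Parental Densities}

\begin{proof}[Proof of Proposition~\ref{prop:parents}]
1. If $f$ lies in the closed convex hull of a set of functions of $L^q$-norm at most $b$, then its distance from the convex combinations of $N$ of them is at most $C_qbN^{-(1-1/\min(q,2))}$ \cite{DDGS97}. Combine this with Theorem~\ref{thm:mixture}. For small $m$, use the trivial bound $2\|\varphi_\sigma\|_{L^q}$.

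2. We use a positivity argument of Cassels--Montgomery type \cite{Mon94}. Let $\varphi$ be the density proportional to $\sum_{k\geq1}k^{-1}2^{-kd/2}\gamma_{2^{-k}}$. Then
\[
\|\varphi\|_{L^2}^2\lesssim\sum_{j,k\geq1}(jk)^{-1}2^{-|j-k|d/2}<\infty.
\]
Let $p=\nu\star\varphi_\sigma$, where $\nu=\sum_i\alpha_i\delta_{\mu_i}$ is a law with at most $N=2^m$ atoms. As $\|p\|_{L^2}\lesssim\sigma^{-d/2}$, we may assume that $\sigma\lesssim1$. For every $s>0$,
\[
\int|\hat\nu(\xi)|^2e^{-s^2|\xi|^2}d\xi=\frac{\pi^{d/2}}{s^d}\sum_{i,j}\alpha_i\alpha_je^{-|\mu_i-\mu_j|^2/(4s^2)}\geq\frac1{s^dN}.
\]
All terms of $\hat\varphi$ are positive, so we may keep only the $k$th. With $s=\sigma2^{-k}$ and any $R>0$, we get
\[
\int_{|\xi|>R}|\hat p|^2\geq ck^{-2}\big(\sigma^{-d}N^{-1}-CR^d2^{-kd}\big).
\]
On the other hand $\int_{|\xi|>R}|\hat f|^2\lesssim R^{-2}$. Take $R=2^{m+j}$ and $k=3(m+j)$, where $j$ is a large constant. Plancherel's theorem then gives $\|f-p\|_{L^2}\gtrsim m^{-1}2^{-m/2}$.

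3. We correct the bias as in \cite{KRV10}. Fix an integer $r>d$. Let $H=-\frac{\sigma^2}{2}\sum_i\partial_i^2$ and $g=\sum_{j<r}H^jf/j!$. For small $\sigma$, this is a density with $|\partial^\alpha g|\lesssim f$ for $|\alpha|\leq r$. Taking Fourier transforms shows that
\[
f-g\star\gamma_\sigma=\int_0^1\frac{s^{r-1}}{(r-1)!}\,\gamma_{\sigma\sqrt s}\star H^rf\,ds,
\]
which has $L^q$-norm $O(\sigma^{2r})$. Next, replace $\int g(y)\gamma_\sigma(x-y)\,dy$ by its Riemann sum over $\sigma^2\Z^d$. By Poisson summation, the error at $x$ is at most a constant times
\[
\sigma^{2r}\max_{|\alpha|=r}\int\big|\partial_y^\alpha\big(g(y)\gamma_\sigma(x-y)\big)\big|\,dy\lesssim\sigma^r\sum_{|\beta|\leq r}\big(f\star|\partial^\beta\gamma|_\sigma\big)(x).
\]
This is $O(\sigma^r)$ in both $L^q$ and $L^1$. In particular, the weights of the sum add up to $1+O(\sigma^r)$. The nodes with $|y|>1/\sigma$ carry weight $O(\sigma^r)$, since $f$ decays rapidly. Discarding them and normalizing costs $O(\sigma^{r-d})$ in $L^q$ and leaves $O(\sigma^{-3d})$ components. Thus $N$ components give error $O(N^{-(r-d)/(3d)})$. Since $r$ is arbitrary, Theorem~\ref{thm:mixture} completes the proof.
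\end{proof}

\section{Conclusion}

With hidden layers of sizes $m$ and $m+1$, the networks of \cite{SG23} have the approximation power of mixtures with a constant multiple of $2^m$ components. Their error bound can therefore be improved exponentially, and the limit of the improvement is set by the parental density. For the truncated exponential parent and smooth targets, the limit is Roth's order $m^{(d-1)/2}2^{-m}$. The obstruction comes from the corners of the support and is unaffected by the parameters $\lambda$ and $b$.

We have not determined the rate for $q=1$, or for $q=\infty$ and $d\geq3$. In the latter case our proofs place the power of $m$ for tame targets between $(d-1)/2$ and $d-1$, the exponents of Roth and Halton for the star discrepancy. The exact rate also remains open if the locations must depend affinely on the hidden state. Our lower bounds apply to that smaller class, but our constructions do not.

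\end{document}
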